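# The Worst-case Error of Low-rank and Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) between measures with $m$ and $n$ atoms can be approximated by restricting the plan to the sum of a matrix of non-negative rank $r$ and a non-negative matrix with $\rho$ nonzero entries. Liu, Zhang, Zheng and Qian introduced this approximation and observed that it is exact once $\rho\ge m+n-1$. We determine its worst-case error for bounded costs, up to universal constants, for all $m$, $n$, $r\ge1$ and $\rho$. For $m=n$ and $r<n$, it is exact on every instance if and only if $2r+\rho\ge 2n-1$. The error is not linear in the distance to this threshold. When $r/n$ is fixed in $(0,1)$ and the budget falls short by $\delta n$ for a small $\delta$, the error is of order $\delta/\log(1/\delta)$. The upper bound reroutes mass so that logarithmically many entries vanish for the price of one. The matching lower bounds come from explicit weighted matchings, paths and trees.

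## 1 Introduction

Optimal transport (OT) compares two probability measures through the cheapest coupling between them, and is a standard tool in machine learning [Peyré and Cuturi, 2019]. Solvers such as Sinkhorn's method [Cuturi, 2013] work with dense $m\times n$ matrices. A common remedy is to allow only plans with a short description, which raises the question of how much accuracy is lost.

**Low-rank plans.** Forrow et al. [2019] and Scetbon et al. [2021] restrict the non-negative rank of the plan to $r$. For a cost matrix $\mathbf C$ and $2\le r\le m\le n$, Scetbon and Cuturi [2022, Proposition 1] bound the resulting error by $\|\mathbf C\|_\infty\ln\frac{m}{r-1}$. Halmos et al. [2024] refine this estimate, again without a sparse part. Schmidt et al. [2026] give approximation algorithms whose benchmark is the best low-rank plan, rather than the OT distance.

**Low-rank and sparse plans.** Liu et al. [2021] add a component with $\rho$ nonzero entries. They note that $\rho\ge m+n-1$ gives exact recovery. When an optimal plan splits into parts of non-negative rank $r^*$ and sparsity $\rho^*$, their Theorem 1 states the error bound
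$$\frac{U}{\delta_0}\|\mathbf C\|_\infty\big(\sqrt{mn}\,(r^*-r)_++(\rho^*-\rho)_+\big).$$
Here $U$ bounds the entries of both parts, and $\delta_0$ is at most $e^{-2}$ times the least positive entry of the plan. Hence $U/\delta_0\ge e^2/2$, and the bound exceeds the trivial estimate $\|\mathbf C\|_\infty$ whenever it is nonzero. To our knowledge, the trade-off between rank and sparsity has remained undetermined.

In this paper, we find the best possible bound in terms of $m,n,r,\rho$ and $\|\mathbf C\|_\infty$. We make two contributions.

1. We construct low-rank and sparse plans with small error. Near the threshold of exact recovery, they can save a logarithmic factor over deleting entries from an optimal plan.
2. We prove matching lower bounds for all parameter values, which also identify the threshold exactly. The bounds hold for metric costs and, when $m\le n\le 2m+1$, for squared Euclidean costs in dimension $\mathcal O(\log n)$.

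**Notation.** Vectors and matrices are bold, and $\mathbf 1$ is an all-ones vector. Matrix inequalities and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. We write $x_+=\max\{x,0\}$, and $x\asymp y$ when $x$ and $y$ agree up to universal constant factors. Positions in an $m\times n$ matrix are identified with edges of the complete bipartite graph $K_{m,n}$, whose vertices are the rows and columns. A *star* is a possibly empty set of edges with a common vertex. Given a forest $\mathcal F\subseteq K_{m,n}$, we denote its number of edges by $|\mathcal F|$ and put $\operatorname{off}(\mathbf T)=\sum_{e\notin\mathcal F}T_e$.

## 2 Preliminaries

### 2.1 Optimal Transport and Spanning Trees

For probability vectors $\mathbf p\in\mathbb R^m_+$ and $\mathbf q\in\mathbb R^n_+$, let $\Pi(\mathbf p,\mathbf q)$ be the set of non-negative matrices with row sums $\mathbf p$ and column sums $\mathbf q$. Put
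$$\operatorname{OT}(\mathbf p,\mathbf q)=\min_{\mathbf T\in\Pi(\mathbf p,\mathbf q)}\langle\mathbf C,\mathbf T\rangle .$$
This linear program has an optimal basis (see, e.g., Peyré and Cuturi [2019, Chapter 3]). That is, there are a spanning tree $\mathcal F$ of $K_{m,n}$, an optimal plan $\mathbf T^*$ vanishing outside $\mathcal F$, and numbers $\phi_i,\psi_j$ such that
$$\bar C_{ij}:=C_{ij}-\phi_i-\psi_j\ge0,\quad\text{with equality on }\mathcal F. \tag{1}$$

### 2.2 Low-rank and Sparse Transport Plans

The non-negative rank $\operatorname{rank}_+(\mathbf L)$ is the least number of non-negative rank-one matrices with sum $\mathbf L$. Following Liu et al. [2021], define
$$\operatorname{LSOT}_{r,\rho}(\mathbf p,\mathbf q)=\min\big\{\langle\mathbf C,\mathbf L+\mathbf S\rangle:\ \mathbf L+\mathbf S\in\Pi(\mathbf p,\mathbf q),\ \mathbf L,\mathbf S\ge0,\ \operatorname{rank}_+(\mathbf L)\le r,\ \|\mathbf S\|_0\le\rho\big\}.$$

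**Definition 1.** The *worst-case error* is
$$\mathcal E=\mathcal E(m,n,r,\rho)=\sup_{\mathbf p,\ \mathbf q,\ \mathbf C\in[0,1]^{m\times n}}\big(\operatorname{LSOT}_{r,\rho}(\mathbf p,\mathbf q)-\operatorname{OT}(\mathbf p,\mathbf q)\big).$$

By scaling, $\mathcal E\|\mathbf C\|_\infty$ is the best bound for general non-negative costs. We allow zero entries in $\mathbf p$ and $\mathbf q$. Excluding them gives the same supremum, since OT is continuous and LSOT is lower semicontinuous in the marginals.

The error vanishes for $r\ge\min\{m,n\}$. We therefore assume throughout that $1\le r<m\le n$ and $\rho\ge0$ are integers.

## 3 Methodology

We begin with the formula for the worst-case error. We then describe the plans that achieve it, and finally the instances on which it cannot be improved. All proofs are in the appendix.

### 3.1 Worst-case Approximation Error

Let $N=m+n-1$. For each integer $d\ge1$, set
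$$N_d=\min\{dm,N\},\qquad \Delta_d=(N_d-dr-\rho)_+ .$$
A forest in $K_{m,n}$ with degrees at most $d$ has at most $N_d$ edges, and $r$ stars together with $\rho$ single edges cover at most $dr+\rho$ of them. Thus $\Delta_d$ is the shortfall of the budget on such forests. When $\Delta_2\ge1$, put
$$\Lambda=\log_2\Big(2+\frac{m}{\Delta_2+n-m}\Big).$$
When $\Delta_2=0$, the ratio $\Delta_2/\Lambda$ is read as $0$.

**Theorem 1.** *Let*
$$\Phi=\max\Big\{\max_{d\ne2}\frac{\Delta_d}{N_d},\ \ \frac1m\Big\lceil\frac{\Delta_2}{\Lambda}\Big\rceil\Big\}.$$
*Then $\Phi/1720\le\mathcal E(m,n,r,\rho)\le2560\,\Phi$.*

The constants are not optimized. Every degree contributes its relative shortfall, except for degree two, which is discounted by a logarithm. Two corollaries follow.

**Corollary 2.** *Write $m+n-1=am+b$ with integers $a$ and $0\le b<m$. Then $\operatorname{LSOT}_{r,\rho}=\operatorname{OT}$ on all instances if and only if*
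$$\rho\ge a(m-r)+(b-r)_+ .$$
*For $m=n$, this condition is $2r+\rho\ge2n-1$.*

This is the sharp form of the sufficient condition $\rho\ge m+n-1$ of Liu et al. [2021].

**Corollary 3.** *For $m=n$, with $\Delta_2=(2n-1-2r-\rho)_+$,*
$$\mathcal E\asymp\frac1n\Big((n-r-\rho)_++\Big\lceil\frac{\Delta_2}{\log_2(2+n/\Delta_2)}\Big\rceil+(2n-1-3r-\rho)_+\Big).$$

For example, fix $\beta\in(0,1)$ and $0<\delta<\min\{\beta,1-\beta\}$, and let $r/n\to\beta$ and $\rho/n\to2-2\beta-\delta$. For large $n$ only the middle term survives, and
$$\mathcal E\asymp\frac{\delta}{\log(1/\delta)} .$$
Whenever the two outer terms vanish, being $\log_2 n$ entries short of the threshold costs the same order, $1/n$, as being one entry short.

Theorem 1 also covers the regimes studied earlier. For $\rho=0$ it gives $\mathcal E\asymp1-r/m$. So the bound of Scetbon and Cuturi [2022], capped at $\|\mathbf C\|_\infty$, has the right order for purely low-rank plans. For general $\rho$, the term $d=a+2$ and the inequalities $\Delta_d/N_d\le(1-\rho/N)_+$ give
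$$1-\frac\rho N-\frac{3r}m\le\Phi\le2\Big(1-\frac\rho N\Big)_+ .$$
In the regime $r=o(m)$ intended by Liu et al. [2021], the worst-case error therefore tends to zero if and only if $\rho\ge(1-o(1))(m+n)$.

### 3.2 Construction of Accurate Plans

Fix an instance, and let $\mathcal F$ and $\mathbf T^*$ be as in (1).

**Definition 2.** A *partial plan* is a matrix $\mathbf X\ge0$ that vanishes outside $\mathcal F$ and satisfies $\mathbf X\mathbf 1\le\mathbf p$ and $\mathbf X^\top\mathbf 1\le\mathbf q$. Its *loss* is $1-\|\mathbf X\|_1$. It is *admissible* if its support is covered by $r$ stars and at most $\rho$ further edges.

An admissible partial plan of loss $\eta$ can be completed to a feasible plan with error at most $4\eta$ (Lemma 4). Our first construction only deletes entries of $\mathbf T^*$.

**Proposition 1.** *There is an admissible partial plan with loss at most $40\max_d\Delta_d/N$.*

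Deletion cannot give the logarithm: on a path with $N_2$ equal weights, it loses at least $\Delta_2/N_2$. Our second construction moves mass along paths of $\mathcal F$, lowering and raising entries alternately.

**Proposition 2.** *If $\Delta_2\ge1$ and $\Lambda\ge16$, there is an admissible partial plan with loss at most*
$$\frac{\Delta_1}{N_1}+\frac{64}{m}\Big\lceil\frac{\Delta_2}{\Lambda}\Big\rceil+\frac{\Delta_3}{N_3}.$$

### 3.3 Hard Instances

Let $\mathcal F\subseteq K_{m,n}$ now be any forest, and let $\mathbf W\ge0$ have support $\mathcal F$. The associated *forest instance* has the marginals of $\mathbf W/\|\mathbf W\|_1$, cost $0$ on $\mathcal F$, and cost $1$ elsewhere. Its OT value is zero.

A rank-one matrix supported on a forest is supported on a star. This is the rectangle-covering argument for non-negative rank [Yannakakis, 1991], and it suffices to rule out exact recovery. To bound the error we need a stable version, which is a non-negative and approximate form of matrix rigidity [Valiant, 1977].

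**Proposition 3.** *Let $\mathcal F$ have degrees at most $d$. Let numbers $\theta_e\ge1$ and $\tau_e>0$ satisfy $\tau_e\le\theta_{e'}\theta_{e''}$ whenever $e',e,e''$ are consecutive edges of a path in $\mathcal F$. If $\mathbf T=\mathbf L+\mathbf S$ with $\mathbf L,\mathbf S\ge0$, $\operatorname{rank}_+(\mathbf L)\le r$ and $\|\mathbf S\|_0\le\rho$, then*
$$|\mathcal F|-dr-\rho\le20\operatorname{off}(\mathbf T)+P,\qquad P=\sum_{e\in\mathcal F}\Big[\Big(1-\frac{T_e}{\theta_e}\Big)_++\Big(\frac{T_e}{\tau_e}-1\Big)_+\Big]. \tag{2}$$

It remains to choose weights of small total mass for which the marginal constraints force $P=\mathcal O(\operatorname{off}(\mathbf T))$. On a matching or a binary tree, bounded average weight is enough. On paths we use the ruler sequence, that is, the 2-adic valuation of the index, and the average weight is of order $\Lambda$.

**Proposition 4.** *There are forest instances with error at least*

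1. *$\Delta_d/(136N_d)$, for each $d\ne2$;*
2. *$1/(120m)$, if $\Delta_2\ge1$;*
3. *$\Delta_2/(1600\Lambda m)$, if $\Delta_2\ge1$.*

These instances have geometric versions.

**Proposition 5.** *The lower bound of Theorem 1, divided by $2$, holds for metric costs. If $n\le2m+1$, the lower bound divided by $8$ holds for squared Euclidean costs in dimension $\mathcal O(\log n)$.*

In the second case $\operatorname{rank}(\mathbf C)=\mathcal O(\log n)$. Liu et al. [2021] assume $\operatorname{rank}(\mathbf C)\le r$ in their complexity analysis. For $n\le 2m+1$, that assumption thus does not improve the order of the error once $r$ exceeds a constant multiple of $\log n$.

## Conclusion

We have determined the worst-case error of low-rank and sparse OT up to universal constants, together with the exact threshold at which it vanishes. Matchings, ruler-weighted paths and binary trees with pendant leaves are extremal up to these constants. The upper bound starts from an optimal plan, so it describes the accuracy of the model and does not give a faster solver. The sharp constant in the logarithmic regime remains open.

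## References

J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, and J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019.

P. Halmos, X. Liu, J. Gold, and B. J. Raphael. Low-rank optimal transport through factor relaxation with latent coupling. *NeurIPS*, 2024. arXiv:2411.10555.

W. Liu, C. Zhang, N. Zheng, and H. Qian. Approximating optimal transport via low-rank and sparse factorization. arXiv:2111.06546, 2021.

G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11(5–6), 2019.

M. Scetbon and M. Cuturi. Low-rank optimal transport: Approximation, statistics and debiasing. *NeurIPS*, 2022. arXiv:2205.12365.

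M. Scetbon, M. Cuturi, and G. Peyré. Low-rank Sinkhorn factorization. *ICML*, 2021.

H. Schmidt, P. Halmos, and B. Raphael. Transport clustering: Solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

J. Vuillemin. A unifying look at data structures. *Communications of the ACM*, 23(4), 1980.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

## A Omitted Proofs

### A.1 Auxiliary Lemmas

The first lemma combines two known devices. Altschuler et al. [2017] repair marginals with a product matrix, and Scetbon and Cuturi [2022] merge several terms of a plan into one product.

**Lemma 4 (Completion).** *If $\mathbf C\in[0,1]^{m\times n}$ and an admissible partial plan has loss $\eta$, then $\operatorname{LSOT}_{r,\rho}-\operatorname{OT}\le4\eta$.*

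**Proof:** Given $(i,j)$, choose $(i,j'),(i',j)\in\mathcal F$. By (1),
$$\bar C_{ij}\le\bar C_{ij}+\bar C_{i'j'}-\bar C_{ij'}-\bar C_{i'j}=C_{ij}+C_{i'j'}-C_{ij'}-C_{i'j}\le2 .$$
Hence every $\mathbf T\in\Pi(\mathbf p,\mathbf q)$ satisfies $\langle\mathbf C,\mathbf T\rangle-\operatorname{OT}=\langle\bar{\mathbf C},\mathbf T\rangle\le2\operatorname{off}(\mathbf T)$.

Write the partial plan as a sum of non-negative matrices $\mathbf X=\mathbf X_1+\dots+\mathbf X_r+\mathbf S$, where each $\mathbf X_k$ is supported on a star and $\|\mathbf S\|_0\le\rho$. If $\eta=0$, then $\mathbf X$ is feasible and has no error. Otherwise put $\mu=\|\mathbf X_1\|_1$, $\mathbf p'=\mathbf p-\mathbf X\mathbf 1$, $\mathbf q'=\mathbf q-\mathbf X^\top\mathbf 1$, and replace $\mathbf X_1$ by
$$\mathbf R=\frac{(\mathbf X_1\mathbf 1+\mathbf p')(\mathbf X_1^\top\mathbf 1+\mathbf q')^\top}{\mu+\eta}.$$
The resulting matrix $\mathbf T$ is feasible for $\operatorname{LSOT}_{r,\rho}$. Since $\mathbf X_1$ has rank at most one, $\mathbf R\ge\frac{\mu}{\mu+\eta}\mathbf X_1$. Therefore $\operatorname{off}(\mathbf T)\le\mu+\eta-\frac{\mu^2}{\mu+\eta}\le2\eta$. ∎

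The next lemma is a form of the fact that a Cartesian tree [Vuillemin, 1980] has at least logarithmic depth.

**Lemma 5.** *Let $\gamma\ge1$ be an integer, and let $z_1,\dots,z_s$ be real numbers with at least $2^{\gamma-1}$ marked indices. There is a marked index $x$ such that*
$$z_i=\min\{z_j:\ \min(i,x)\le j\le\max(i,x)\}$$
*holds for at least $\gamma$ indices $i$.*

**Proof:** For $\gamma=1$, take any marked $x$ and $i=x$. For $\gamma\ge2$, let $z_y$ be a smallest term. At least $2^{\gamma-2}$ marked indices lie strictly on one side of $y$. Induction on that side gives $x$ and $\gamma-1$ suitable indices, and $y$ is one more. ∎

**Lemma 6.** *Let $\mathbf W$ be supported on a forest $\mathcal F$, and let $\mathbf T\ge0$ have the same row and column sums. For a row or column $v$, let $o_v$ be the mass of $\mathbf T$ in $v$ outside $\mathcal F$. Then*
$$\sum_vo_v=2\operatorname{off}(\mathbf T),\qquad\sum_{e\in\mathcal F,\ e\ni v}(T_e-W_e)=-o_v .$$
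*If $\mathcal V$ is either of the two parts into which an edge $e\in\mathcal F$ splits its component, then $|T_e-W_e|\le\sum_{v\in\mathcal V}o_v$.*

**Proof:** The identities follow from the definitions. Add the second one over $v\in\mathcal V$, with sign $+$ for rows and $-$ for columns. Every edge other than $e$ cancels. ∎

### A.2 Missing Proofs in Sec. 3.1

We use Propositions 1, 2 and 4, which are proved independently in the next two subsections.

**Proof of Theorem 1:** Proposition 4 gives $\Delta_d/N_d\le136\,\mathcal E$ for $d\neq 2$. When $\Delta_2\ge1$, it also gives
$$\frac1m\Big\lceil\frac{\Delta_2}\Lambda\Big\rceil\le\frac1m+\frac{\Delta_2}{\Lambda m}\le1720\,\mathcal E .$$
This proves the lower bound.

If $\Delta_2\ge1$ and $\Lambda\ge16$, Proposition 2 gives loss at most $66\Phi$. Otherwise $\max_d\Delta_d/N\le16\Phi$, and Proposition 1 gives loss at most $640\Phi$. Lemma 4 now yields the upper bound. ∎

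**Proof of Corollaries 2 and 3:** By Theorem 1, $\mathcal E=0$ exactly when $\rho\ge\max_d(N_d-dr)$. The quantity $N_d-dr$ equals $d(m-r)$ for $d\le a$ and $N-dr$ for $d\ge a+1$. Its maximum is therefore $a(m-r)+(b-r)_+$.

For $m=n$ we have $a=1$, $b=n-1$, $N_1=n$, and $N_d=2n-1$ for $d\ge2$. In particular $\Delta_d\le\Delta_3$ for $d\ge3$, so only $d=1,2,3$ matter in $\Phi$. ∎

### A.3 Missing Proofs in Sec. 3.2

**Proof of Proposition 1:** Let $\Delta=\max_d\Delta_d$ and $k=m-r$. Order the rows by their degrees in $\mathcal F$, so that $1\le s_1\le\dots\le s_m$. Put $\sigma=s_1+\dots+s_k$ and $x=\sigma-\rho$. For $d=s_k$,
$$\sigma+dr=\sum_i\min\{s_i,d\}\le N_d ,$$
so $x\le\Delta$. If $x\le0$, then $\mathbf T^*$ is admissible. Assume $x\ge1$.

Let $a=\lfloor N/m\rfloor\ge N/(2m)$, and note that $\Delta\ge ak-\rho$. If $\rho\le ak/2$, delete the $k$ lightest rows. This leaves $r$ rows, and the loss is at most $k/m\le2\Delta/(am)\le4\Delta/N$. We may thus assume $\rho>ak/2$, which gives
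$$\sigma\ge\frac{kN}{4m}. \tag{3}$$
If $k\ge m/2$, delete the $x$ lightest edges of the first $k$ rows. The loss is at most $x/\sigma\le8\Delta/N$.

It remains to treat $r>m/2$. Let $j=\lceil kx/\sigma\rceil$, so that $1\le j\le\min\{k,x\}$. Let $J_0=\{k-j+1,\dots,k\}$, and let $J$ be a uniformly random $j$-subset of $\{k-j+1,\dots,m\}$. Write $s(J)=\sum_{i\in J}s_i$ and $p(J)=\sum_{i\in J}p_i$. Since the degrees are sorted,
$$s(J)\ge s(J_0)\ge j\sigma/k\ge x .$$
Thus $x_J=x+s(J)-s(J_0)$ lies between $1$ and $s(J)$.

Delete the $x_J$ lightest edges in the rows of $J$. The $k$ rows in $\{1,\dots,k-j\}\cup J$ retain exactly $\rho$ edges, so the result is admissible. Its loss is at most $p(J)\,x_J\,k/(j\sigma)$.

We have $\mathbb E\,p(J)\le j/(r+j)\le2j/m$. Using $\sigma>\rho\ge ak-\Delta$, we also have
$$\mathbb E\,[s(J)-s(J_0)]=\frac{j}{r+j}\sum_{i>k}\Big(s_i-\frac{s(J_0)}j\Big)\le2j\Big(\frac Nm-\frac\sigma k\Big)\le2j\Big(1+\frac\Delta k\Big)\le4\Delta .$$
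Hence $\mathbb E\,x_J\le5\Delta$. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt{p(J)x_J}\le\sqrt{10j\Delta/m}$, so some $J$ satisfies $p(J)x_J\le10j\Delta/m$. By (3), its loss is at most $10\Delta k/(m\sigma)\le40\Delta/N$. ∎

For Proposition 2, let $\mathcal H$ be the graph on the $n$ columns in which each row of degree two in $\mathcal F$ is an edge joining its two columns. It is a forest because $\mathcal F$ is. We continue to call its edges rows.

**Lemma 7.** *Let $\gamma\ge1$ be an integer, and let $\mathcal B$ be a subtree of $\mathcal H$ with $k\ge4^\gamma$ rows of total mass $\mu$. One can change $\mathbf T^*$ in these rows to obtain a partial plan of loss at most $2\mu/k$ with the following property. Its support in these rows is covered by $k$ edge-disjoint stars, made of edges of $\mathcal F$ in these rows, and at least $\gamma$ of the stars have at most one edge.*

**Proof:** Call a row $i$ of $\mathcal B$ *light* if $p_i\le2\mu/k$. At least $k/2$ rows are light. Let $\mathcal B'$ be the smallest subtree containing all of them. By minimality, every row of $\mathcal B'$ incident to a leaf of $\mathcal B'$ is light. Each row not treated below serves as its own star.

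**(i)** *$\mathcal B'$ has at least $\gamma+1$ leaves.* Suppose it has $k'$ rows, and hence $k'+1$ columns. Group the $2k'$ edges of $\mathcal F$ in these rows by column. This gives $k'+1$ stars, and each leaf gives a star with one edge. Set one such entry to zero and discard its star. The entry lies in a light row, so the loss is at most $2\mu/k$.

**(ii)** *$\mathcal B'$ has at most $\gamma$ leaves.* Then it is a union of at most $\gamma$ paths. One of them contains at least $4^\gamma/(2\gamma)\ge2^{\gamma-1}$ light rows. Label its columns $c_0,\dots,c_s$ and its rows $1,\dots,s$, so that row $i$ joins $c_{i-1}$ and $c_i$.

Put $z_i=T^*_{i,c_{i-1}}$, mark the light rows, and take $x$ from Lemma 5. Define
$$t_i=\min\{z_j:\ \min(i,x)\le j\le\max(i,x)\}\quad(1\le i\le s),\qquad t_{s+1}=0 .$$
For each $i\le s$, subtract $t_i$ from entry $(i,c_{i-1})$ and add $\min\{t_i,t_{i+1}\}$ to entry $(i,c_i)$. All entries stay non-negative, and no row or column sum increases.

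The sequence $t$ is non-decreasing up to $x$ and non-increasing afterwards. The loss is therefore
$$\sum_{i=1}^s(t_i-t_{i+1})_+=t_x=z_x\le2\mu/k .$$
At least $\gamma$ rows have $t_i=z_i$, and each of them retains at most one nonzero entry. Take the supports of the rows as stars. ∎

**Proof of Proposition 2:** Put $g=2m-2r-\rho$ and $D=g+n-m$. Since $N_2\in\{2m-1,2m\}$, we have $1\le g\le2\Delta_2$. Consequently
$$m/D\ge(2^\Lambda-2)/2\ge2^{\Lambda-2}.$$
In particular $n\le2m$, so $N_3=N$.

**Step 1.** We find a partial plan of loss at most $\frac{64}m\lceil\Delta_2/\Lambda\rceil$ whose support is covered by $m$ edge-disjoint stars of $\mathcal F$, at least $g$ of which have at most one edge.

If at least $g$ rows have degree one, take $\mathbf T^*$ and its rows. Otherwise, the identity $\sum_i(\deg i-2)=n-m-1$ shows that at most $D$ rows have degree three or more. So $\mathcal H$ has at least $m-2D$ rows, and at most $n-m+2D\le3D$ components.

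Set $\ell=\lfloor m/(12D)\rfloor$ and $\gamma=\lfloor\Lambda/2\rfloor-3$. As $\Lambda\ge16$,
$$\ell\ge2^{\Lambda-6}\ge4^\gamma,\qquad\gamma\ge\Lambda/4 .$$

We split $\mathcal H$ into blocks. Root each component. While a component has at least $\ell$ rows, choose a lowest vertex with at least $\ell$ rows below it. Each branch below this vertex has at most $\ell$ rows. Some union of these branches is therefore a subtree with between $\ell$ and $2\ell$ rows. Remove its rows and call it a block. The remaining rows of the component stay connected.

At most $3D\ell\le m/4$ rows of $\mathcal H$ are left over, and $2D\le m/4$. The blocks thus contain at least $m/2$ rows, and there are at least $m/(4\ell)\ge g$ blocks.

The $\lceil g/\gamma\rceil$ lightest blocks have total mass at most $4\ell\lceil g/\gamma\rceil/m$. Apply Lemma 7 to each of them, and use every other row as its own star. The changes affect disjoint sets of rows and none increases a column sum, so together they give a partial plan. At least $g$ of its $m$ stars have at most one edge. Its loss is at most
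$$\frac2\ell\cdot\frac{4\ell}m\Big\lceil\frac g\gamma\Big\rceil\le\frac{64}m\Big\lceil\frac{\Delta_2}\Lambda\Big\rceil .$$

**Step 2.** Empty the $\Delta_1$ lightest stars and set their entries to zero. Then take the $\Delta_3$ edges of $\mathcal F$ with the smallest current entries, set these entries to zero, and remove the edges from the stars. The additional loss is at most $\Delta_1/m+\Delta_3/N$. The final star sizes $s_1,\dots,s_m$ satisfy
$$\begin{aligned}
\textstyle\sum_i\min\{s_i,1\}&\le m-\Delta_1\le r+\rho,\\
\textstyle\sum_i\min\{s_i,2\}&\le2m-g=2r+\rho,\\
\textstyle\sum_is_i&\le N-\Delta_3\le3r+\rho .
\end{aligned}$$
Thus $\sum_i\min\{s_i,d\}\le dr+\rho$ for every integer $d\ge0$. Let $d$ be the $r$-th largest size. The $m-r$ smallest stars then contain $\sum_i\min\{s_i,d\}-dr\le\rho$ edges, so the partial plan is admissible. ∎

### A.4 Missing Proofs in Sec. 3.3

**Proof of Proposition 3:** We first show that every non-negative rank-one matrix $\mathbf R$ satisfies
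$$\sum_{e\in\mathcal F}\min\Big\{1,\frac{R_e}{\theta_e}\Big\}\le d+20\operatorname{off}(\mathbf R)+\sum_{e\in\mathcal F}\Big(\frac{R_e}{\tau_e}-1\Big)_+ . \tag{4}$$
Let $M$ be a largest entry of $\mathbf R$, at position $e_0=(i_0,j_0)$. Let $A$ and $B$ be the sums of the other entries of row $i_0$ and of column $j_0$, and let $Z$ be the mass outside this row and column. Since $\mathbf R$ has rank one, $AB=MZ$.

Write $\mathbf R=\mu\,\mathbf u\mathbf v^\top$ with probability vectors $\mathbf u,\mathbf v$, whose largest entries are $u_{i_0}$ and $v_{j_0}$. Draw $i,i'\sim\mathbf u$ and $j,j'\sim\mathbf v$ independently. Then
$$\Pr(i\ne i',\ j\ne j')=(1-\|\mathbf u\|_2^2)(1-\|\mathbf v\|_2^2)\ge(1-u_{i_0})(1-v_{j_0})=Z/\mu .$$
On this event one of the four positions in $\{i,i'\}\times\{j,j'\}$ lies outside $\mathcal F$, since $\mathcal F$ has no cycle. A union bound gives $Z\le4\operatorname{off}(\mathbf R)$.

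Let $\alpha$ and $\beta$ be the contributions to the left side of (4) from edges other than $e_0$ in row $i_0$ and in column $j_0$. As $\theta_e\ge1$, we have $\alpha\le A$ and $\beta\le B$, and the edges outside this row and column contribute at most $Z$. By symmetry, assume $\beta\le\alpha$.

**(i)** $e_0\notin\mathcal F$. Then $M\le\operatorname{off}(\mathbf R)$, so $\beta\le\sqrt{MZ}\le2\operatorname{off}(\mathbf R)$. Also $\alpha\le d$. The left side of (4) is at most $d+6\operatorname{off}(\mathbf R)$.

**(ii)** $e_0\in\mathcal F$. Then $\alpha\le d-1$, and the left side is at most $1+\alpha+\beta+Z$. If $\alpha\le1/2$, then $1+\alpha+\beta\le d$; for $d=1$ this holds because $\alpha=\beta=0$.

Suppose $\alpha>1/2$, and put $y=M/\tau_{e_0}$. The assumption on $\theta$ and $\tau$ gives
$$\alpha\beta\le AB/\tau_{e_0}=yZ .$$
If $y\le2$, then $\beta\le4Z$. If $y>2$, then $\beta\le\sqrt{yZ}\le(y+Z)/2\le y-1+Z/2$. In both cases the left side is at most $d+5Z+(y-1)_+$. This proves (4).

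Now sum (4) over the at most $r$ rank-one terms of $\mathbf L$. On $[0,\infty)$, the function $\min\{1,\cdot\}$ is subadditive, while $(\cdot-1)_+$ is superadditive and non-decreasing. The matrix $\mathbf S$ contributes at most $\rho$ to the left side. Hence
$$\sum_{e\in\mathcal F}\min\Big\{1,\frac{T_e}{\theta_e}\Big\}\le dr+\rho+20\operatorname{off}(\mathbf T)+\sum_{e\in\mathcal F}\Big(\frac{T_e}{\tau_e}-1\Big)_+ .$$
Since $\min\{1,z\}=1-(1-z)_+$, this is (2). ∎

**Proof of Proposition 4:** For each forest instance below, let $\mathbf T$ be an optimal LSOT plan multiplied by $\|\mathbf W\|_1$, and put $\varepsilon=\operatorname{off}(\mathbf T)$. The error of the instance is $\varepsilon/\|\mathbf W\|_1$. Unused columns have zero mass.

**(i) Matchings: part 1 for $d=1$.** Take a matching with $m$ edges, and $W_e=\theta_e=\tau_e=1$. Then $T_e\le1$ and $P=\sum_{e\in\mathcal F}(1-T_e)=\varepsilon$. By (2), the error is at least $\Delta_1/(21m)$.

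**(ii) Trees: part 1 for $d\ge3$.** Use rows $1,\dots,m$ and columns $0,\dots,N_d-m$. The number of these columns lies between $m$ and $n$. Let the parent of row $i$ be column $\lfloor i/2\rfloor$, and let the parent of column $j\ge1$ be the row congruent to $j$ modulo $m$.

This defines a tree rooted at column $0$ with $N_d$ edges. Its columns have degree at most $3$, and its rows have degree at most $\lceil N_d/m\rceil\le\min\{d,2N_d/m\}$.

Give every edge in row $i$ the values $W_e=\theta_e=\tau_e=\sqrt{m/i}\ge1$. The middle one of three consecutive edges shares its row with one of the other two, so Proposition 3 applies. Moreover,
$$\|\mathbf W\|_1\le\frac{2N_d}m\sum_{i=1}^m\sqrt{m/i}\le4N_d .$$

A path to the root visits rows $i,\lfloor i/2\rfloor,\lfloor i/4\rfloor,\dots$ and uses at most two edges in each. The sum of $1/W_e$ along it is at most $2\sum_{h\ge0}2^{-h/2}<7$. Apply Lemma 6 with $\mathcal V$ the set of vertices below $e$, and exchange the order of summation:
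$$P=\sum_{e\in\mathcal F}\frac{|T_e-W_e|}{W_e}\le7\sum_vo_v=14\varepsilon .$$
By (2), $\Delta_d\le34\varepsilon$, so the error is at least $\Delta_d/(136N_d)$.

**(iii) One path: part 2.** Take a path with $N_2$ edges, and $W_e=3$, $\theta_e=2$, $\tau_e=4$. If $\varepsilon\le1/2$, Lemma 6 gives $|T_e-3|\le1$. Then $P=0$, and (2) gives $1\le\Delta_2\le20\varepsilon$. So $\varepsilon\ge1/20$ in any case, while $\|\mathbf W\|_1\le6m$.

**(iv) Ruler-weighted paths: part 3.** Put $u=\Delta_2+n-m$ and $c=\min\{m,\lceil u/2\rceil\}$. Split the rows into $c$ nonempty groups of size at most $\lceil m/c\rceil$. A group of $k$ rows forms a path with $2k-1$ edges using $k$ columns, or a path with $2k$ edges using $k+1$ columns. Use the second option for $\min\{c,n-m\}$ groups and the first for the others, with disjoint sets of columns.

The resulting forest has $2m-(c-n+m)_+$ edges. If $n>m$, then $N_2=2m$ and $c-n+m\le\lceil(\Delta_2-1)/2\rceil$. If $n=m$, then $N_2=2m-1$ and $c\le\lceil\Delta_2/2\rceil$. In both cases $|\mathcal F|\ge N_2-\Delta_2/2$, so
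$$|\mathcal F|-2r-\rho\ge\Delta_2/2 . \tag{5}$$
Let $K=\lceil\Lambda\rceil\le2\Lambda$. Each path has at most $2(2m/u+1)<4\cdot2^K$ edges.

*Weights.* Number the edges of a path $1,\dots,\ell$, and let $\nu(s)$ be the exponent of $2$ in $s$. For $s\ge1$, call the edges $6s-3$ and $6s$, when present, *ruler edges* of level $h=K-\nu(s)$. Since $s<2^K$, we have $1\le h\le K$. Set
$$(W_i,\theta_i,\tau_i)=\begin{cases}(4h,\ 3,\ 12K)&\text{on a ruler edge of level }h,\\(8K,\ 4K,\ 12K)&\text{on every other edge.}\end{cases}$$
The indices $i-1$ and $i+1$ are never both multiples of $3$. Hence $\theta_{i-1}\theta_{i+1}\ge12K$, and Proposition 3 applies with $d=2$. Also $\|\mathbf W\|_1\le16Km\le32\Lambda m$.

On each path, put
$$t_i=(-1)^i(T_i-W_i),\qquad t_0=t_{\ell+1}=0,\qquad V=\sum_{i=0}^\ell|t_{i+1}-t_i| .$$
By Lemma 6, each term of $V$ equals $o_v$ for the corresponding vertex $v$. So the sum of $V$ over all paths is at most $2\varepsilon$. On ruler edges, $T_i\ge0$ gives
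$$t_{6s-3}\le4(K-\nu(s)),\qquad t_{6s}\ge-4(K-\nu(s)). \tag{6}$$

*Ruler edges with $T_i<3$.* Suppose $i=6s-3$ has level $h$ and $T_i<3$. Then $t_i>4h-3$. Let $s'=s-2^{\nu(s)}$, and let $i'=6s'-3$ if $s'>0$ and $i'=0$ otherwise. If $s'>0$, then $\nu(s')>\nu(s)$. So (6) and $t_0=0$ give $t_{i'}\le4h-4$ in both cases.

The piecewise linear interpolation of $t$ therefore crosses the band $(4h-4,4h-3)$ between $i'$ and $i$. In the same way, if $T_{6s}<3$, it crosses the band $(-4h+3,-4h+4)$ between $6s'$ and $6s$.

All these bands have width one and are pairwise disjoint. For a fixed level, the intervals $[s',s]$ are also pairwise disjoint. Each crossing thus accounts for its own unit of $V$, and at most $V$ ruler edges have $T_i<3$. The terms $(1-T_i/\theta_i)_+$ of ruler edges sum to at most $V$.

*The other terms of $P$.* Fix $i$. By (6) and $t_0=0$, the range $\max\{0,i-5\}\le j\le i$ contains an index with $t_j\le4K$ and an index with $t_j\ge-4K$. So $(|t_i|-4K)_+$ is at most the variation of $t$ over this range, and
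$$\sum_i(|t_i|-4K)_+\le5V .$$
By the choice of weights, the remaining terms of $P$ at edge $i$ add up to at most $(|t_i|-4K)_+/4$.

Summing over all paths gives $P\le(1+\tfrac54)\cdot2\varepsilon\le5\varepsilon$. By (2) and (5), $\Delta_2\le50\varepsilon$. The error is therefore at least $\Delta_2/(1600\Lambda m)$. ∎

**Proof of Proposition 5:** On the $m+n$ vertices, assign distance $1/2$ to the edges of $\mathcal F$ and distance $1$ to all other pairs of distinct vertices. This is a metric, and the error of the forest instance is exactly halved.

Now let $n\le2m+1$. Then $N_3=N$, so the lower bound uses only the instances with $d\le3$. In these, every row has between one and three neighbors.

Choose unit vectors $\mathbf y_1,\dots,\mathbf y_n$ with $|\langle\mathbf y_j,\mathbf y_{j'}\rangle|\le1/10$ for $j\neq j'$. By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $\lceil400\ln n\rceil$ have this property with positive probability.

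For row $i$, let $\mathbf G$ be the Gram matrix of the vectors of its neighbors. The absolute row sums of $\mathbf G-\mathbf I$ are at most $1/5$. Hence $\mathbf G\boldsymbol\lambda=\mathbf 1$ has a solution with $\|\boldsymbol\lambda\|_\infty\le5/4$. Put $\mathbf x_i=\sum_{j:(i,j)\in\mathcal F}\lambda_j\mathbf y_j$. Then $\langle\mathbf x_i,\mathbf y_j\rangle=1$ on $\mathcal F$ and $\langle\mathbf x_i,\mathbf y_j\rangle\le3/8$ outside $\mathcal F$. Also $\|\mathbf x_i\|^2=\sum_j\lambda_j<4$. The cost
$$C_{ij}=\Big\|\frac{\mathbf x_i}3-\frac{\mathbf y_j}3\Big\|^2=\frac29\big(1-\langle\mathbf x_i,\mathbf y_j\rangle\big)+\frac{\|\mathbf x_i\|^2-1}9$$
therefore lies in $[0,1]$.

The last term depends only on $i$, so it does not affect the error. The first term vanishes on $\mathcal F$ and is at least $5/36>1/8$ elsewhere. The error is thus at least one eighth of that of the forest instance. ∎
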